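# A LEAST SQUARES PROOF OF THE SUMS OF SQUARES CHARACTERIZATION OF SOS-CONVEX SET CONTAINMENT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jeyakumar, Lee and Lee characterized, by a sum of squares condition and with no constraint qualification, when a nonempty set defined by finitely many SOS-convex polynomial inequalities lies in an open reverse convex set defined by SOS-convex polynomials. We give a short, self-contained proof of this theorem, including its degree bound. We minimize the sum of the squared violations of a minimal inconsistent subsystem and take the violations at a minimizer as multipliers. Neither a separation theorem nor the Belousov–Klatte attainment theorem is used, and the latter follows as a corollary. We also show by example that the robust extension stated by the same authors needs a further hypothesis.

**Key words:** *set containment, SOS-convex polynomials, sums of squares, least squares, minimal inconsistent systems.*

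**Mathematics Subject Classification:** *14P10, 90C25, 90C46.*

## 1 Introduction

Farkas' lemma certifies that a polyhedron lies in a half-space by a nonnegative combination of the defining inequalities. Mangasarian [12] gave certificates for the containment of a polyhedron in a reverse convex quadratic set. The main theorem of Jeyakumar, Lee and Lee [7, Theorem 2.3] treats SOS-convex polynomials $f,g_1,\dots,g_m$. If $K=\{x: g_i(x)\le 0,\ i=1,\dots,m\}$ is nonempty, it says that $f>0$ on $K$ exactly when $f+\sum_i\lambda_ig_i-\delta$ is a sum of squares for some $\lambda_i\ge0$ and $\delta>0$. Related theorems of the alternative appear in [8, 9].

The simplest proofs known to us are the one in [7] and the closely related argument of Jeyakumar and Vicente-Pérez [9]. Both rest on the theorem of Belousov and Klatte [2]: a convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there. Both then take three steps.

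1. The set $(f,g_1,\dots,g_m)(\mathbb R^n)+\mathbb R^{m+1}_+$ is closed. This is left to the reader in [7] and deduced from the Belousov–Klatte theorem in [9].
2. Strong separation of a point from this set gives the multipliers.
3. Another application of the Belousov–Klatte theorem gives a minimizer of the Lagrangian, at which SOS-convexity is applied.

This paper makes two contributions.

(i) In Section 2, we replace the Belousov–Klatte theorem and these three steps by one unconstrained minimization. A single point provides the multipliers, the constant $\delta$ and the sum of squares. We prove that this point exists directly from the gradient inequality and the Bolzano–Weierstrass theorem. Passing first to a *minimal* inconsistent subsystem keeps this proof short: it needs no induction and no structure theory of convex polynomials, such as that in [10, 15].

(ii) In Section 3, we show that the finiteness of the system is essential. For a nonempty robust set with SOS-convex constraints that are concave in the uncertain parameter, the certificate exists exactly when finitely many scenarios already force the containment. An example shows that the robust statement [7, Theorem 3.1] fails without such a condition.

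The ingredients have precedents. Reading a certificate off a least squares residual is well known for linear systems; see Han [5], Dax [4], and Contesse, Hiriart-Urruty and Penot [3]. A least distance problem also occurs in [9], where it serves only to prove closedness. The analysis of directions along which minimizing sequences escape is standard in Frank–Wolfe type theorems [2, 11]. The rigidity of polynomials along lines is an instance of Rockafellar's faithful convexity [14]. Minimal inconsistent systems are classical, and Obuchowska [13] studied them for convex analytic inequalities. The passage from a critical point to a sum of squares is due to Helton and Nie [6, Lemma 8]. Our contribution is the way these ideas are combined, which we have not seen elsewhere.

## 2 Semialgebraic Set Containment via Least Squares

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$. The cone of sums of squares of real polynomials is $\Sigma^2$, and $\Sigma^2_d$ consists of its members of degree at most $d$. Put $t^+=\max\{t,0\}$. The function $t\mapsto (t^+)^2$ is differentiable, with derivative $2t^+$. Every convex polynomial $g$ satisfies the gradient inequality

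$$g(x)+\langle\nabla g(x),y-x\rangle\le g(y)\qquad(x,y\in\mathbb R^n).\tag{2.1}$$

A system of inequalities is *minimal inconsistent* if it has no solution but each proper subsystem has one. Every point solves the empty system, so every finite inconsistent system contains a nonempty minimal inconsistent subsystem.

**Lemma 2.1** (Existence of a least squares solution)**.** *Let $g_i$, $i\in S$, be finitely many convex polynomials on $\mathbb R^n$ such that the system $g_i(x)\le0$, $i\in S$, is minimal inconsistent. Then*

$$P(x):=\sum_{i\in S}\big(g_i(x)^+\big)^2$$

*attains its infimum on $\mathbb R^n$.*

*Proof.* Let $W$ be the linear span of all the gradients $\nabla g_i(x)$, where $i\in S$ and $x\in\mathbb R^n$. Each $g_i$ is constant along every line orthogonal to $W$, so $P$ has a minimizing sequence $(x_k)$ in $W$. Since $P$ is continuous, it suffices to show that this sequence is bounded. Suppose it is not. After passing to a subsequence, $\|x_k\|\to\infty$ and $x_k/\|x_k\|$ tends to a unit vector $u\in W$.

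The values $g_i(x_k)\le\sqrt{P(x_k)}$ are bounded above. Putting $y=x_k$ in (2.1), dividing by $\|x_k\|$ and letting $k\to\infty$ gives

$$\langle\nabla g_i(x),u\rangle\le0\qquad(i\in S,\ x\in\mathbb R^n).\tag{2.2}$$

Thus every $g_i$ is nonincreasing in the direction $u$.

Fix $i\in S$. By minimality, some point $a$ satisfies all the inequalities other than the $i$th. For $t\ge0$ the point $a+tu$ satisfies them too, so it must violate the $i$th:

$$0<g_i(a+tu)\le g_i(a)\qquad(t\ge0).$$

A polynomial in $t$ that is bounded on a half-line is constant. Hence $g_i(a-tu)=g_i(a)$ for all $t$. Putting $y=a-tu$ in (2.1), dividing by $t$ and letting $t\to+\infty$ gives $\langle\nabla g_i(x),u\rangle\ge0$ for all $x$.

As $i$ was arbitrary, equality holds throughout (2.2). So the unit vector $u\in W$ is orthogonal to $W$, a contradiction. □

We use the first-order form of the definition in [7, Definition 2.2]. Its equivalence with the other usual forms is proved in [1].

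**Definition 2.2** (SOS-convexity)**.** A real polynomial $g$ on $\mathbb R^n$ is *SOS-convex* if $g(y)-g(x)-\langle\nabla g(x),y-x\rangle$ is a sum of squares of polynomials in $(x,y)$.

Such a polynomial satisfies (2.1) and is therefore convex.

**Theorem 2.3** (Containment in a reverse convex set; [7, Theorem 2.3])**.** *Put $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$. Suppose that $g_i$, $i\in I$, and $f_j$, $j\in J$, are SOS-convex polynomials on $\mathbb R^n$, that $d$ is the largest of their degrees, and that $K:=\{x\in\mathbb R^n: g_i(x)\le0,\ i\in I\}$ is nonempty. Then the following are equivalent:*

(i) $K\subset\{x\in\mathbb R^n: f_j(x)>0,\ j\in J\}$*;*

(ii) *for each $j\in J$ there are $\lambda^j\in\mathbb R^m_+$ and $\delta_j>0$ such that $f_j+\sum_{i=1}^m\lambda_i^jg_i-\delta_j\in\Sigma^2_d$.*

*Proof.* [(ii) ⇒ (i)] For $x\in K$ and $j\in J$ we have $f_j(x)\ge\delta_j-\sum_i\lambda^j_ig_i(x)\ge\delta_j>0$.

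[(i) ⇒ (ii)] Fix $j\in J$ and put $g_0=f_j$. By (i), the system $g_i(x)\le0$, $i=0,\dots,m$, is inconsistent. Let $S$ index a minimal inconsistent subsystem, and let $\bar x$ minimize the function $P$ of Lemma 2.1. Then $P(\bar x)>0$, because $\bar x$ does not solve the subsystem.

Put $\mu_i=g_i(\bar x)^+$ for $i\in S$ and $\mu_i=0$ otherwise. Then

$$\sum_{i=0}^m\mu_ig_i(\bar x)=P(\bar x),\qquad \sum_{i=0}^m\mu_i\nabla g_i(\bar x)=\tfrac12\nabla P(\bar x)=0,$$

and therefore

$$\sum_{i=0}^m\mu_ig_i(x)-P(\bar x)=\sum_{i=0}^m\mu_i\Big[g_i(x)-g_i(\bar x)-\langle\nabla g_i(\bar x),x-\bar x\rangle\Big].\tag{2.3}$$

By Definition 2.2, each bracket belongs to $\Sigma^2_d$, and hence so does the left side. Evaluating it at a point $\hat x\in K$ gives $\mu_0g_0(\hat x)\ge P(\bar x)>0$, so $\mu_0>0$. Dividing (2.3) by $\mu_0$ yields (ii), with $\lambda^j_i=\mu_i/\mu_0$ and $\delta_j=P(\bar x)/\mu_0$. □

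The next example carries out the construction for an unbounded set with no Slater point.

**Example 2.4.** On $\mathbb R^2$, let $g_1=x_1^2$, $g_2=x_1^4-x_2$ and $g_0=f=2x_1+3$. Then $K=\{0\}\times\mathbb R_+$ and $f>0$ on $K$. The set $S=\{0,1\}$ indexes a minimal inconsistent subsystem, and

$$P(x)=\big((2x_1+3)^+\big)^2+x_1^4$$

is minimized at $\bar x=(-1,0)$. Thus $\mu=(1,1,0)$ and $P(\bar x)=2$, and (2.3) reads $f+g_1-2=(x_1+1)^2$.

The same argument recovers the attainment theorem [2] on which the earlier proofs depend, together with the polynomial case of Rockafellar's duality theorem [14].

**Corollary 2.5** (Attainment and zero duality gap)**.** *Let $f,g_1,\dots,g_m$ be convex polynomials. Suppose that $K=\{x: g_i(x)\le0,\ i=1,\dots,m\}$ is nonempty and that $\alpha:=\inf_Kf$ is finite. Then the infimum is attained, and*

$$\alpha=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{x\in\mathbb R^n}\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x)\Big\}.$$

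*Proof.* Lemma 2.1 requires only convexity, and for convex polynomials the brackets in (2.3) are nonnegative by (2.1). So the proof of Theorem 2.3 shows that, for every convex polynomial $h$ that is positive on $K$, there are $\lambda\in\mathbb R^m_+$ and $\delta>0$ with $h+\sum_i\lambda_ig_i\ge\delta$ on $\mathbb R^n$.

If $\alpha$ were not attained, the choice $h=f-\alpha$ would give $f\ge\alpha+\delta$ on $K$, which is impossible. The choice $h=f-\alpha+\epsilon$ shows that the supremum is at least $\alpha-\epsilon$ for every $\epsilon>0$. It is at most $\alpha$ because $\sum_i\lambda_ig_i\le0$ on $K$. □

## 3 Robust Set Containment and Finitely Many Scenarios

The choice of a minimal inconsistent subsystem used the finiteness of the system. We now examine what remains true for the robust set

$$\bar K:=\{x\in\mathbb R^n: g_i(x,v)\le0\ \text{ for all } v\in\mathcal V_i,\ i\in I\}$$

considered in [7, Section 3]. Nothing in Section 2 depends on this section.

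**Theorem 3.1** (Robust certificates)**.** *Let $f_j$, $j\in J$, be SOS-convex polynomials. For $i\in I$, let $\mathcal V_i\subset\mathbb R^{q_i}$ be nonempty and convex, let $g_i(\cdot,v)$ be an SOS-convex polynomial for each $v\in\mathcal V_i$, and let $g_i(x,\cdot)$ be concave on $\mathcal V_i$ for each $x$. Suppose that $\bar K\ne\emptyset$. Then the following are equivalent:*

(i) *there are finite sets $F_i\subset\mathcal V_i$ such that*

$$\{x: g_i(x,v)\le0,\ v\in F_i,\ i\in I\}\subset\{x: f_j(x)>0,\ j\in J\};$$

(ii) *for each $j\in J$ there are $\lambda^j\in\mathbb R^m_+$, $v_i^j\in\mathcal V_i$ and $\delta_j>0$ such that*

$$f_j+\sum_{i=1}^m\lambda_i^jg_i(\cdot,v_i^j)-\delta_j\in\Sigma^2.$$

*Proof.* [(ii) ⇒ (i)] Take $F_i=\{v_i^j: j\in J\}$.

[(i) ⇒ (ii)] Fix $j$. The set on the left in (i) contains $\bar K$, so it is nonempty. Theorem 2.3 gives $\mu_{iv}\ge0$ with

$$f_j+\sum_{i\in I}\sum_{v\in F_i}\mu_{iv}g_i(\cdot,v)>0\quad\text{on }\mathbb R^n.$$

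Put $\mu_i=\sum_v\mu_{iv}$. Let $v_i^j=\mu_i^{-1}\sum_v\mu_{iv}v$ if $\mu_i>0$, and choose any $v_i^j\in\mathcal V_i$ otherwise. By concavity, $f_j+\sum_i\mu_ig_i(\cdot,v_i^j)>0$ on $\mathbb R^n$. Hence $f_j>0$ on the set $\{x: g_i(x,v_i^j)\le0,\ i\in I\}$, which also contains $\bar K$. A second application of Theorem 2.3 gives (ii). □

It is asserted in [7, Theorem 3.1] that, for compact convex sets $\mathcal V_i$, statement (ii) follows from the positivity of the $f_j$ on $\bar K$ alone. A familiar degenerate second-order cone constraint shows that this is not so.

**Example 3.2.** Take $n=2$ and $m=p=1$. Let $\mathcal V$ be the closed unit disc, and put

$$g(x,v)=\langle v,x\rangle-x_1,\qquad f(x)=x_2+1.$$

Here $f$ is affine and $g$ is affine in each argument. Moreover, $\bar K=\{x:\|x\|\le x_1\}=\mathbb R_+\times\{0\}$. So all the hypotheses of [7, Theorem 3.1] hold, and $f=1$ on $\bar K$. However,

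$$f+\lambda g(\cdot,v)-\delta=\lambda(v_1-1)x_1+(1+\lambda v_2)x_2+1-\delta$$

is nonnegative on $\mathbb R^2$ only if $\lambda v_2=-1$ and $\lambda(v_1-1)=0$. These equations force $v_2\ne0$ and $v_1=1$, so $v\notin\mathcal V$. Thus no certificate exists, for any real $\delta$. The same data therefore also contradict the zero duality gap statement [7, Corollary 3.6].
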